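# Sharp Limits on the Number of Atoms in Bayesian Nonparametric Estimation of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy estimator of Al-Labadi, Patel, Vakiloroayaei and Wan is computed from an $N$-term approximation to a Dirichlet process posterior based on $n$ observations. It is shown that the estimator can fail when this approximation is too accurate. Throughout, the concentration parameter is fixed, the base measure is standard normal, $N\ge n$, and the sampling density has finite entropy and variance. With tied atoms merged, a window rule that is consistent for all compactly supported densities exists if and only if $N=o(n^2/\log\log n)$, even if the window may depend on the data. With the recommended square-root window, consistency at a density whose support is not the whole line holds if and only if $N=o(n^{7/4})$. For a weighted variant the condition is $N=o(n^3)$, at every density. If ties are kept, the window is $\sqrt N$ and $2n/\sqrt N\to\lambda\in(2,\infty)$, consistency holds exactly when $\lambda$ is an integer.

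**Keywords:** Consistency, Dirichlet process, Entropy, Lower bound, Spacings.

## 1 Introduction

The entropy (Shannon, 1948) of a distribution $P$ with density $p$ is
$$H(P)=-\int p(x)\log p(x)\,dx .$$
Given a sample $x=(x_1,\dots,x_n)$ and a window size $m$, Vasicek (1976) estimated it by
$$\frac1n\sum_{i=1}^n\log\frac{x_{(i+m)}-x_{(i-m)}}{2m/n},$$
with indices truncated at $1$ and $n$. Ebrahimi, Pflughoeft and Soofi (1994) adjusted the denominators near the two ends. For the related nearest neighbour estimator, Devroye and Györfi (2021) found the exact range of validity: at a density with finite entropy, it is $L^1$-consistent if and only if $E\log^+|x_1|<\infty$.

On the Bayesian side, Mazzuchi, Soofi and Soyer (2008) based an estimator on the Dirichlet process. Al-Labadi, Patel, Vakiloroayaei and Wan (2021a) applied the spacing formula directly to an $N$-term approximation of the posterior. The idea was carried over to the Kullback–Leibler divergence (Al-Labadi et al., 2021b) and to extropy (Al-Labadi and Berry, 2022). Lemma 4 of Al-Labadi et al. (2021a), in the arXiv version, asserts consistency whenever $N,m,n\to\infty$, $m/N\to0$ and $a/n\to0$, where $a$ is the concentration parameter. It imposes no relation between $N$ and $n$, and we know of no later result that does.

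Work on truncation usually asks how large $N$ must be (Ishwaran and James, 2001; Nguyen et al., 2020). The closest result we know in the other direction is that of Ishwaran and Zarepour (2002b): a mixture sieve with uniform Dirichlet weights can be inconsistent if it grows too fast. That sieve, however, does not converge to a Dirichlet process.

The goal of this paper is to determine how large $N$ may be. We show that the lemma above fails as stated and give sharp conditions in its place. The main obstacle is that about $aN/n$ atoms come from the prior. Their total mass is negligible, but their number is not, and the windows are defined by counting atoms.

Section 2 gives a lower bound valid for all windows at once and shows that its threshold is attained. Section 3 treats the recommended window and two variants of the estimator. Section 4 contains examples and Section 5 a summary. All proofs are in the Appendix.

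### 1.1 Dirichlet process

We use the prior $DP(a,G)$ with $a>0$ fixed and $G=N(0,1)$, as in the algorithm of Al-Labadi et al. (2021a). The density of $G$ is $g$. The posterior is $DP(a+n,G_x)$, where $G_x=(aG+\sum_j\delta_{x_j})/(a+n)$ (Ferguson, 1973).

Put $\theta=(a+n)/N$. Let $Y_1,\dots,Y_N$ be i.i.d. from $G_x$ and, independently, let $\Gamma_1,\dots,\Gamma_N$ be i.i.d. gamma$(\theta,1)$ with sum $S$. The approximation of Ishwaran and Zarepour (2002a) is
$$P_N=S^{-1}\sum_{k=1}^N\Gamma_k\delta_{Y_k}.$$
Given $x$, the variance of $P_N(A)$ is $1+\theta$ times the exact posterior variance. An accurate approximation therefore needs $N/n$ large.

**Standing assumptions.** We take $N=N_n\ge n$. The data are i.i.d. from $P$, with $\int p|\log p|<\infty$ and $\int x^2p(x)\,dx<\infty$. No smoothness is assumed.

Limits are taken as $n\to\infty$, in probability jointly over the data and $P_N$. For a constant limit this is equivalent to concentration of the posterior, in probability. The limits also hold for the average of any fixed number of posterior draws.

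## 2 A Lower Bound for Bayesian Estimation of the Entropy

Let $Z_1<\dots<Z_K$ be the distinct atoms of $P_N$, with $Z_i=Z_1$ for $i<1$ and $Z_i=Z_K$ for $i>K$. For $1\le m<K/2$, the *window* centred at $Z_i$ is $I_i=(Z_{i-m},Z_{i+m}]$, and its length is $|I_i|$. The estimator is
$$\hat H_m=\frac1K\sum_{i=1}^K\log\frac{|I_i|}{P_N(I_i)} .$$
This is the formula of Al-Labadi et al. (2021a) with tied atoms merged, in line with their use of $K$ to choose the posterior window. Theorem 5 treats the reading in which ties are kept.

The first theorem shows how much can be gained by tuning $m$.

**Theorem 1.**

(i) *Let $P$ be uniform on $(0,1)$, so that $H(P)=0$. If $\liminf N\log\log n/n^2>0$, then for some $c>0$,*
$$\Pr\Big\{\min_{1\le m<K/2}\hat H_m\ \ge\ c\,\min(1,N/n^2)\log\log n\Big\}\to1 .$$

(ii) *If $N\log\log n/n^2\to0$ and $m=\lceil\sqrt n+2aN/n\rceil$, then $\hat H_m\overset p\to H(P)$ for every compactly supported $P$.*

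Thus a window rule consistent for all compactly supported $P$ exists if and only if $N=o(n^2/\log\log n)$. The bound in (i) covers even a window chosen with knowledge of $P$, the data and $P_N$. When $m$ is small, many windows contain only prior atoms and have almost no mass. When $m$ is large, many windows reach the largest prior atom.

## 3 The Choices of $m$ and $N$

Fix $0<\gamma<1$ and consider the rule
$$m=\lfloor K^\gamma+0.5\rfloor. \tag{1}$$
The recommended choice is $\gamma=1/2$. The next theorem gives the exact threshold for this rule.

**Theorem 2.** *Use (1). Put $\tau_n=aN^2/(2n^{3+\gamma})$ and $q=G(\mathbb R\setminus\operatorname{supp}P)$.*

(i) *If $\tau_n\to0$, then $\hat H_m\overset p\to H(P)$.*

(ii) *If $q>0$, the condition $\tau_n\to0$ is also necessary, and $\tau_n\to\infty$ implies $\hat H_m\overset p\to+\infty$.*

(iii) *If $\tau_n\to\tau\in(0,\infty)$ and $p>0$ almost everywhere on $\operatorname{supp}P$, then $\hat H_m\overset p\to H(P)+\tau q$.*

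Full support does not remove the difficulty. The threshold then depends on the lower tail of $p/g$.

**Theorem 3.** *Use (1), and let $A_t=\{p<tg\}$.*

(i) *Let $0<\beta<(1-\gamma)/\gamma$. Suppose that, as $t\to0$, both $A_t$ and some interval contained in it have $G$-measure $t^{\beta+o(1)}$. Put*
$$\alpha=1+\frac{(1+\gamma)(1+\beta)}{2+\beta}.$$
*For each $\epsilon>0$, $\hat H_m\overset p\to H(P)$ if $N\le n^{\alpha-\epsilon}$, and $\hat H_m\overset p\to+\infty$ if $N\ge n^{\alpha+\epsilon}$.*

(ii) *If $G(A_t)=O(t^\beta)$ for some $\beta>(1-\gamma)/\gamma$, and $aN/n^2\to\rho\in[0,\infty)$, then*
$$\hat H_m\overset p\to\frac{H(P)-\rho\int g\log p}{1+\rho}.$$

One may reduce the effect of the prior atoms by weighting each term by its mass, as Al-Labadi et al. (2021b) do. We omit $i=1$, the only term whose window excludes its own centre, and put
$$\hat H^w_m=\sum_{i=2}^KP_N\{Z_i\}\log\frac{|I_i|}{P_N(I_i)}.$$
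This postpones the failure, but it then occurs at every $P$, including $P=G$.

**Theorem 4.** *Use (1), and suppose $2n(aN/n)^{\gamma-1}\to\kappa\in[0,\infty]$. Then*
$$\hat H^w_m\overset p\to H(P)-\int b(\kappa p/g)\,dP,\qquad b(t)=\int_t^\infty\frac{1-e^{-s}}{s^2}\,ds,$$
*where $b(0)=\infty$ and $b(\infty)=0$. Hence, at every $P$, $\hat H^w_m$ is consistent if and only if $N=o(n^{(2-\gamma)/(1-\gamma)})$.*

Finally, keep the ties. Let $c_i$ be the sum of $\Gamma_k/S$ over $\max(i-m,1)<k\le\min(i+m,N)$, and put
$$\hat H^t_m=\frac1N\sum_{i=1}^N\log\frac{Y_{(i+m)}-Y_{(i-m)}}{c_i}.$$
Let $\psi$ be the digamma function and $\tilde\psi$ its linear interpolation between positive integers.

**Theorem 5.** *Let $m=\lfloor N^\gamma+0.5\rfloor$ and $2mn/N\to\lambda$. If $\lambda=\infty$, then $\hat H^t_m\overset p\to H(P)$. If $\lambda<1$, then $\Pr(\hat H^t_m=-\infty)\to1$. If $2<\lambda<\infty$, then*
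$$\hat H^t_m\overset p\to H(P)+\tilde\psi(\lambda)-\psi(\lambda).$$

Since $\psi$ is strictly concave, the last limit equals $H(P)$ exactly when $\lambda$ is an integer. At those values the Dirichlet weights cancel the classical digamma bias of spacings of fixed order (Vasicek, 1976).

## 4 Examples

Take $\gamma=1/2$. Theorem 2 applies to the uniform, exponential and Weibull distributions simulated by Al-Labadi et al. (2021a), with $q\approx0.659$, $1/2$ and $1/2$. For $P=N(0,\sigma^2)$ with $\sigma<1$, the set $A_t$ consists of two half-lines and $G(A_t)=t^{\sigma^2/(1-\sigma^2)+o(1)}$. For $\sigma\ge1$ it is empty when $t$ is small. Table 1 collects the consequences.

**Table 1.** Behaviour of $\hat H_m$ with the square-root window.

| $P$ | Consistent when | Behaviour for larger $N$ |
|---|---|---|
| Uniform$(0,1)$ | $N=o(n^{7/4})$ | limiting error $\approx0.329\,ac^2$ if $N\sim cn^{7/4}$ |
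| Exponential, Weibull | $N=o(n^{7/4})$ | limiting error $ac^2/4$ if $N\sim cn^{7/4}$ |
| $N(0,\sigma^2)$, $\sigma^2<1/2$ | $N\le n^{\alpha-\epsilon}$, $\alpha=\frac{7-2\sigma^2}{4-2\sigma^2}$ | diverges if $N\ge n^{\alpha+\epsilon}$ |
| $N(0,\sigma^2)$, $\sigma^2>1/2$ | $N=o(n^2)$ | limiting error $\frac{ac}{1+ac}\cdot\frac{1-\sigma^2}{2\sigma^2}$ if $N\sim cn^2$ |

In every row, $\hat H^w_m$ is consistent exactly when $N=o(n^3)$. The estimator $\hat H^t_m$ is consistent for $N\sim n^2/4$ and $N\sim4n^2/9$, but not for the intermediate choice $N\sim n^2/3$.

## 5 Conclusion

The number of atoms is a statistical tuning parameter of these estimators, and it cannot be increased freely. For $\hat H_m$ and compactly supported densities, the recommended window requires $N=o(n^{7/4})$, and the best window extends this exactly to $N=o(n^2/\log\log n)$.

The results are asymptotic and do not conflict with the published simulations at $N=200$. We have not treated varying $a$, other base measures, the value $\beta=(1-\gamma)/\gamma$ or $\rho=\infty$ in Theorem 3, or $1\le\lambda\le2$ in Theorem 5.

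## A Proofs

We write w.h.p. for "with probability tending to one" and pass to subsequences freely. Positive constants $c,C$ may depend on $a,\gamma,P$.

### A.1 Preliminary results

Each draw $Y_k$ is labelled either by a data index or as coming from $G$. Let $M_j$ be the number of draws labelled $j$, and $W_j$ the sum of their $\Gamma_k$. There are $D$ *data atoms* and $L=K-D$ *prior atoms*. The latter are the first terms $y_1,\dots,y_L$ of an i.i.d. sequence from $G$, and their $\Gamma_k$ sum to $W_0$. The labels, the $\Gamma_k$, the $x_j$ and the $y_l$ are independent. Put
$$W=SP_N,\qquad \ell=EL=a/\theta\sim aN/n,\qquad \bar K=n+\ell,\qquad \xi_i=\log\frac{n|I_i|}{W(I_i)} .$$
Since $\theta\le1+a$, we have $EW_j=1$ for $j\ge1$, and $EW_j^4\le C$ for $j\ge0$. Also $S\sim\text{gamma}(a+n,1)$. Hence $\hat H_m=K^{-1}\sum\xi_i+o_p(1)$, and the prior mass $J=W_0/S$ is $O_p(1/n)$.

Let $\Omega_n$ be the event that the following hold.

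1. $D\ge n/2$, $\bar K/4\le K\le2\bar K$, $S\le 2n$ and $\max|Z_i|\le\bar K$.
2. Each prior atom is at distance at least $\bar K^{-3}$ from all other atoms.
3. Each data atom has $W$-mass at least $e^{-40\log^2n}$.
4. If (1) is used and $\ell\ge n/\log^3n$, then $L\ge1$, and each window with centre $|z|\le r=\sqrt{(1-\gamma)\log\bar K}$ lies in $[z-2,z+2]$.

Then $\Pr(\Omega_n)\to1$. Items 1 and 2 follow from Chebyshev's inequality and union bounds.

For item 3, w.h.p. every positive $M_j\theta$ is at least $1/(20\log n)$. This is trivial if $1/\theta\le20\log n$ and follows from Chernoff's bound otherwise. Now use $\Pr\{\text{gamma}(s,1)\le t\}\le2t^s$.

For item 4, each interval $[j,j+1]\subset[-r-3,r+3]$, $j\in\mathbb Z$, has an expected number of prior atoms at least $\bar K^{(1+\gamma)/2-o(1)}$. By Chernoff's bound, w.h.p. each contains more than $m$.

The use of maximal functions to avoid smoothness follows Devroye and Györfi (2021). Write $[\nu/\mu]^*(z)=\sup_{I\ni z}\nu(I)/\mu(I)$, the supremum being over intervals. For $\nu$ finite and $\mu$ locally finite, the one-dimensional maximal inequality states that
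$$\mu\{[\nu/\mu]^*>t\}\le2\nu(\mathbb R)/t. \tag{A.1}$$
From now on $\nu(dz)=dz/(1+z^2)$, and $p^*=[P/\mathrm{Leb}]^*$. If $z$ is in the closure of $I$ and $R=\sup_{y\in I}|y|$, then
$$1/p^*(z)\le |I|/P(I)\le(1+R^2)[\nu/P]^*(z). \tag{A.2}$$
By (A.1), $\log^+[\nu/P]^*\in L^1(P)$. Also $\log^+p^*\in L^1(P)$, because $st\le s\log^+s+e^t$ for $s,t\ge0$ gives
$$\int p\log^+p^*\le2\int p\log^+p+2\int_{p^*>1}\sqrt{p^*}<\infty .$$

Call a sequence $\zeta$ of random variables *tame* if $|\zeta|\le u(x_1)+V_n$ on $\Omega_n$, with $u\in L^1(P)$ and $\sup EV_n^2<\infty$. Then $(1+W_1)\zeta1_{\Omega_n}$ is uniformly integrable, by independence and Hölder's inequality.

We also use the following *averaging principle*. Suppose the terms in each row of an array are exchangeable and uniformly integrable, and the first two converge jointly in law to independent copies of $\zeta$. Then the row averages converge in probability to $E\zeta$. To see this, truncate the terms and compute the variance.

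**Lemma 6.** *Let $z=x_1$ or $z=y_1$, and let $0<\epsilon<1$. There is $T\ge W_0$ with $\Pr(T>k)\le C_\epsilon/k$ such that*
$$|W(I)-nP(I)|\le\epsilon nP(I)+T$$
*for all intervals $I$ whose closure contains $z$. The same holds with every $\Gamma_k$ replaced by $\theta$.*

**Proof.** Let $F$ be the distribution function of $P$. The variables $U_j=F(x_j)-F(z)\bmod1$, $j\ge2$, are i.i.d. uniform and independent of the weights. Put $A(t)=\sum_{j\ge2}W_j1\{U_j\le t\}$. Given the weights, $A(t)/t$ is a reverse martingale. Since $A(1)=S-W_0-W_1$, we have $E(A(s)/s-n)^2\le Cn/s$. Doob's inequality gives
$$\Pr\Big\{\sup_{s\le t\le1}|A(t)/t-n|>\epsilon n\Big\}\le C_\epsilon/(ns).$$
Off this event, monotonicity gives $|A(t)-nt|\le\epsilon nt+2ns$ for all $t\in[0,1]$. For $k\le2n$, take $s=k/(2n)$. For $k>2n$, use $\Pr\{A(1)>k\}\le Cn/k^2\le C/k$. This controls the part of $I$ to the right of $z$. Treat the left part in the same way, and add $W_0+W_1$ to $T$. ∎

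Let $\mathcal E_j$ be the event that $x_j$ is an atom other than $Z_1$. On $\mathcal E_j$ let $\zeta_j=\xi_i$, where $Z_i=x_j$. Otherwise let $\zeta_j=0$. Put $\bar m=\bar K^\gamma$ under (1), and $\bar m=m$ in the setting of Theorem 1(ii).

**Lemma 7.** *In either setting, let $I$ be the window centred at $x_1$, and $R=\sup_{y\in I}|y|$.*

(a) *$\zeta_1^+$ is at most $\log(1+R^2)$ plus a tame variable. Under (1), $\zeta_1^+$ is tame.*

(b) *If $\bar K=O(n\bar m)$, then $\zeta_1^-$ is tame.*

(c) *If $\bar K=o(n\bar m)$, then $(\zeta_1+\log p(x_1))1_{\mathcal E_1}\overset p\to0$.*

**Proof.** (a) Use Lemma 6 with $\epsilon=1/2$, (A.2) and $W(I)\ge W_1$ to get
$$e^{\zeta_1}\le(1+R^2)\,[\nu/P]^*(x_1)\,(2+2T/W_1)\quad\text{on }\mathcal E_1.$$
Given $M_1\theta=s>0$, the second moment of $\log W_1$ is $\psi(s)^2+\psi'(s)\le C(s^{-2}+1+s)$. Moreover,
$$E[M_1^{-2};M_1\ge1]\le E\frac{6}{(M_1+1)(M_1+2)}\le6\theta^2.$$
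So $1_{\mathcal E_1}\log W_1$ is bounded in $L^2$, which proves the first claim.

Now assume (1), and put $R_i=\sup_{y\in I_i}|y|$. If $\ell\ge n/\log^3n$, items 1 and 4 give
$$\log(1+R_i^2)\le C(1+Z_i^2)\quad\text{for all }i. \tag{A.3}$$
Otherwise we use the bound
$$\sum_i\log^2(1+R_i^2)\le2\sum_i\log^2(1+Z_i^2)+Cm\log^2n. \tag{A.4}$$
Its expectation on $\Omega_n$ is $O(n)$. By exchangeability of the data, $\log(1+R^2)$ is tame.

(b) Similarly, $e^{-\zeta_1}\le2p^*(x_1)+T/(n|I|)$ on $\mathcal E_1$. At least $m$ other atoms lie within $|I|$ of $x_1$. The expected number within distance $h$ is at most $2h(np^*(x_1)+\ell)$. By Markov's inequality,
$$\Pr\{\Omega_n,\ M_1\ge1,\ n|I|<t\mid x_1\}\le Ct\,(1+p^*(x_1))\,\bar K/(n\bar m). \tag{A.5}$$
Thus $\log^-\{n|I|(1+p^*(x_1))\}$ has an exponential tail on $\Omega_n$, and (b) follows.

(c) By (A.5), $n|I|\overset p\to\infty$. Any fixed one-sided neighbourhood of $x_1$ almost surely has positive $P$- and $G$-measure, so it contains more than $m$ atoms w.h.p. Hence $|I|\overset p\to0$. Lebesgue's differentiation theorem gives $P(I)/|I|\overset p\to p(x_1)>0$. Then $nP(I)\overset p\to\infty$, and Lemma 6 gives $W(I)/(nP(I))\overset p\to1$. ∎

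Under (1), when $\bar K=o(n\bar m)$, Lemma 7 yields $n^{-1}\sum_j(1+W_j)|\zeta_j+\log p(x_j)|1_{\mathcal E_j}\overset p\to0$. The variables $\log p(x_j)$ are integrable and independent of the labels and weights. The weak law of large numbers therefore gives
$$D^{-1}\sum_j\zeta_j\overset p\to H(P),\qquad n^{-1}\sum_jW_j\zeta_j\overset p\to H(P). \tag{A.6}$$
Here and below, omitting $o(n)$ of $n$ uniformly integrable terms changes their average by $o_p(1)$.

Call a window *void* if it contains no data atom. Let $B\le L+1$ be the number of void windows, and put
$$\Delta=\frac{B}{2mK\theta}.$$
The window $I_i$ contains $k_i\in[m,2m]$ atoms, with $k_i=2m$ for all but at most $2m$ indices. Each atom lies in at most $2m$ windows.

**Lemma 8.** *Use (1). Then*
$$\frac1K\sum_{I_i\ \mathrm{void}}\xi_i=\Delta+O_p\Big(\sqrt{\Delta\ell/\bar K}+B\bar K^{-1}\log\bar K\Big)+o_p(1). \tag{A.7}$$
*Moreover:*

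(a) *For all $N$, $\hat H_m\ge\Delta/2-O_p(\log\bar K)$.*

(b) *If $\ell\le n/\log^3n$, then $\hat H_m=H(P)+\Delta+o_p(1+\sqrt\Delta)$.*

**Proof.** Condition on the atoms and labels. For a void window, $W(I_i)$ is gamma with shape $s=k_i\theta$. Hence $-\log W(I_i)$ has mean $1/s-\psi(1+s)=1/s+O(\log\bar K)$ and variance $\psi'(s)\le s^{-2}+2$. By items 1 and 2, $\log(n|I_i|)=O(\log\bar K)$.

The terms $1/s$ contribute $\Delta$, with an error from the shorter windows of at most $\min\{\Delta,1/(K\theta)\}\le\sqrt{\Delta/(K\theta)}$. Windows whose indices differ by at least $2m$ are disjoint. The conditional variance of the left side of (A.7) is therefore at most $8\Delta/(K\theta)+8m/K$. Since $1/(K\theta)\le C\ell/\bar K$, this proves (A.7).

By (A.5), $\log^-(\bar K|I|)$ is tame for every $N$. With item 2, this gives $K^{-1}\sum_i\log^-|I_i|=O_p(\log\bar K)$ and $\log^-|I_1|=o_p(K)$. Since $W(I_i)\le2n$, part (a) follows from (A.7).

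For (b), items 1–3 show that a nonvoid window centred at a prior atom has $|\xi_i|\le C\log^2n$. There are at most $L$ such windows, so they contribute $o_p(1)$. The window $I_1$, if nonvoid, also contributes $o_p(1)$. Now use (A.6), (A.7) and $D/K\overset p\to1$. ∎

**Lemma 9.** *Let $L_A$ and $D_A$ count the prior and data atoms in a set $A$.*

(a) *If $A$ is an interval, at least $L_A-2m(D_A+1)$ void windows are centred in $A$.*

(b) *Use (1), with $\ell\to\infty$ and $\ell=O(n)$. Let $A=A_t$ with $t=\ell\log^2n/n^{1+\gamma}$. For each $\eta\in(0,1)$, w.h.p.*
$$B\le\min\Big\{\frac{2L_A}{1-\eta},\ 2m+\frac{L_A}{1-\eta}\Big\}.$$

**Proof.** (a) Among the windows centred in $A$, at most $2m$ contain an atom outside $A$, and at most $2mD_A$ contain a data atom in $A$.

(b) The data atoms divide the line into $D+1$ gaps, and w.h.p. each has $P$-measure at most $6\log n/n$. Outside $A$ we have $g\le p/t$. The conditional expected number of prior atoms in a given gap and outside $A$ is thus $O(n^\gamma/\log n)$. By Chernoff's bound, w.h.p. no gap contains more than $\eta m$ of them. A void window lies in one gap, so at least $(1-\eta)k_i$ of its atoms are in $A$. Summing gives $(1-\eta)\sum_{\rm void}k_i\le2mL_A$, which implies both bounds. ∎

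### A.2 Proof of Theorem 1

(i) Here $\ell\ge cn/\log\log n$, and $L/K\ge c\min(1,N/n^2)$ w.h.p. None of the events or error terms below depends on $m$.

*Case I ($m\le L/4$).* W.h.p. at least $0.4L$ prior atoms are negative, so $B\ge L/10$. Write
$$\hat H_m=\frac1K\sum_i\log\frac{K|I_i|}{2m}-\frac1K\sum_i\log\frac{KP_N(I_i)}{2m}.$$
Let $d_j=Z_j-Z_{j-1}$ for $2\le j\le K$. Each $|I_i|$ is a sum of between $m$ and $2m$ of the $d_j$, and each $d_j$ occurs at most $2m$ times. By concavity, the first average is at least
$$-\log2-\frac2K\sum_j\log^-(Kd_j).$$
This is $-O_p(1)$. Indeed, given the labels, the atoms are independent with densities at most $1$. A given atom therefore has a left neighbour within distance $h$ with probability at most $Kh$.

The numbers $v_i=KP_N(I_i)/(2m)$ sum to at most $K$, and over void windows to at most $KJ$. Apply $-\log v\ge1-v$ to $v_i$ for nonvoid windows and to $v_i/J$ for void ones. This gives $-K^{-1}\sum\log v_i\ge(B/K)\log(1/J)-1$. Hence
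$$\hat H_m\ge\frac{L}{20K}\log n-O_p(1),$$
which exceeds the required bound w.h.p.

*Case II ($m>L/4$).* Apply Chebyshev's inequality to the distribution function of $P_N$ on a grid of mesh $n^{-1/4}$ in $[0,1]$. It shows that w.h.p. $P_N(I)\le|I|+Cn^{-1/4}$ for all intervals $I$. By the Dvoretzky–Kiefer–Wolfowitz inequality, applied to the two kinds of atoms separately, the fraction of atoms in $I$ obeys the same bound.

Since $m/K\ge c/\log\log n$, every window has length at least $c'/\log\log n$. Every summand of $\hat H_m$ is therefore at least $-o(1)$.

Since $G(1,\infty)<1/4$, w.h.p. fewer than $L/4$ atoms exceed $1$. Also $Z_K\ge1+\sqrt{\log n}$ w.h.p. Each of the last $m$ windows then has length at least $\sqrt{\log n}$, and so
$$\hat H_m\ge\frac{L}{8K}\log\log n-o(1).$$
This proves (i), because $\min(1,N/n^2)\log\log n$ is bounded away from zero.

(ii) Here $m\log\log n/n\to0$, and $L\le2m/3$ w.h.p. Fix a compact interval containing the support of $P$. Call a window exceptional if it is $I_1$, is centred at a prior atom, or leaves this interval. There are $O(m)$ exceptional windows. On the others $R$ is bounded, so Lemma 7 shows, as in (A.6), that they contribute $H(P)+o_p(1)$.

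Every window contains at least $m/3$ consecutive data atoms. Since $m\ge\sqrt n$, Chernoff's bound on a grid of quantiles gives $\min_iP(I_i)\ge m/(12n)$ w.h.p.

Next, $\sum_{j\ge1}W_j/n\overset p\to1$ and $\sum W_j^2=O_p(n)$. By the Cauchy–Schwarz inequality, the proportion of $j$ with $W_j\ge1/2$ is bounded away from zero in probability. Given the weights, the data atoms occur in uniformly random order. Hoeffding's inequality for sampling without replacement then gives $\max_im/W(I_i)=O_p(1)$.

As $|I_i|\le C\sqrt{\log n}$ w.h.p., the exceptional windows contribute at most
$$C\frac mn\Big\{\log\log n+\log\frac nm+O_p(1)\Big\}=o_p(1).$$
For a lower bound, each summand is at least $\log|I'|$, where $I'\subset I_i$ is an interval with $P(I')=m/(12n)$. By Jensen's inequality,
$$P(I')\log\frac{P(I')}{|I'|}\le\int_{I'}p\log^+p.$$
The right side tends to zero uniformly over such intervals. Hence $(m/n)\max_i\log^-|I_i|\overset p\to0$. ∎

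### A.3 Proof of Theorem 2

If $\tau_n\to0$, then $B\le L+1$ gives $\Delta=O_p(\tau_n)$. Part (i) follows from Lemma 8(b).

If $\liminf\tau_n>0$, then $m/L\overset p\to0$. Apply Lemma 9(a) to finitely many components of $\mathbb R\setminus\operatorname{supp}P$ whose total $G$-measure is close to $q$. This gives $B/L\ge q-o_p(1)$.

*Case I ($\tau_n\to\tau\in(0,\infty)$).* Now $K/n\overset p\to1$ and $\Delta=(\tau+o_p(1))B/L$. By Lemma 8(b), $\hat H_m\ge H(P)+\tau q-o_p(1)$. Under the hypothesis of (iii), $G(A_t)\to q$ as $t\to0$. Lemma 9(b) then gives $B/L\le q+o_p(1)$, which proves (iii).

*Case II ($\tau_n\to\infty$ and $q>0$).* W.h.p. $\Delta\ge c\ell^2/\bar K^{1+\gamma}$. If $\ell\le n/\log^3n$, this tends to infinity and Lemma 8(b) applies. Otherwise it is at least $\bar K^{1-\gamma-o(1)}$ and Lemma 8(a) applies. In both situations $\hat H_m\overset p\to\infty$.

If $\tau_n\not\to0$ and $q>0$, one of the two cases occurs along a subsequence. This proves (ii). ∎

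### A.4 Proof of Theorem 3

By Theorem 2(i), we may assume $\ell\to\infty$. When $\ell=O(n)$, Lemma 9(b) gives, under either hypothesis,
$$B=O_p\big(\ell^{1+\beta}n^{-(1+\gamma)\beta+o(1)}\big),\qquad \Delta=O_p\big(\ell^{2+\beta}n^{-(1+\gamma)(1+\beta)+o(1)}\big). \tag{A.8}$$

(i) Here $\alpha<2$. If $N\le n^{\alpha-\epsilon}$, then (A.8) and Lemma 8(b) give consistency.

If $N\ge n^{\alpha+\epsilon}$, take $t=\min(\ell,n)/(n^{1+\gamma}\log n)$ and an interval $A\subset A_t$ with $G(A)=t^{\beta+o(1)}$. Then
$$\ell^2G(A)/\bar K^{1+\gamma}\ge\bar K^c .$$
For $\ell\le n$ this follows from the definition of $\alpha$. For $\ell>n$ the left side is at least $\bar K^{1-\gamma-\gamma\beta-o(1)}$. In particular $\bar m=o(\ell G(A))$. Also
$$\bar m\,ED_A\le\bar m\,ntG(A)\le C\ell G(A)/\log n.$$
By Lemma 9(a), $B\ge\ell G(A)/2$ w.h.p. Thus $\Delta\ge c'\bar K^c$, and Lemma 8(a) gives divergence.

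(ii) By (A.8), $\Delta\overset p\to0$. In view of Lemma 8(b), we may assume $\ell\ge n/\log^3n$. The void windows contribute $o_p(1)$ by (A.7) and (A.8). The data atoms are handled by (A.6), and $I_1$ is negligible as in Lemma 8. Since $L/D\overset p\to\rho$, it remains to treat the nonvoid windows centred at prior atoms.

Let $I$ be the window centred at $z=y_1$. Let $\xi$ be its term, set to zero if $I$ is void, and put $Q=[G/P]^*(z)$. For $0<\beta'<\beta$, the measure $d\mu=(g/p)^{\beta'}dG$ is finite. Jensen's inequality gives $(G(I')/P(I'))^{\beta'}\le\mu(I')/G(I')$ for every interval $I'$. By (A.1), $\Pr(Q>s)\le Cs^{-\beta'}$.

Let $\delta=\min(\gamma,1-\gamma)/6$, and take $T$ from Lemma 6 with $\epsilon$ small. The bound (A.5) also holds at $z$, by the same proof. Outside a subset of $\Omega_n$ of probability $O(n^{-c})$, we therefore have
$$z^2\le\delta\log n,\qquad\max\{p^*(z),Q,T\}\le n^\delta,\qquad n|I|\ge n^{4\delta}.$$
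On this good event, item 4 gives
$$g(|z|+2)/Q\le P(I)/|I|\le p^*(z). \tag{A.9}$$
For large $n$ it follows that $nP(I)\ge n^{2\delta}$. Lemma 6 then shows that $I$ is nonvoid and that $|\log\{W(I)/(nP(I))\}|\le2\epsilon$.

By (A.9), $|\log(P(I)/|I|)|$ is dominated by a $G$-integrable function of $z$. Also $|I|\overset p\to0$, so $P(I)/|I|\overset p\to p(z)$. On the rest of $\Omega_n$, $|\xi|\le C\log^2n$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
$$E[\,|\xi+\log p(z)|\,;\Omega_n]\to0.$$
By exchangeability and the law of large numbers, the average over the prior atoms tends to $-\int g\log p$. ∎

### A.5 Proof of Theorem 4

If $\kappa>0$, then $\bar K=O(n\bar m)$ and $\log\bar K=O(\log n)$. At a prior atom with $i\ge2$,
$$-3\log\bar K\le\log\frac{|I_i|}{P_N(I_i)}\le\log(2\bar K)-\log P_N\{Z_i\}.$$
The sum of $-P_N\{Z_i\}\log P_N\{Z_i\}$ over prior atoms is at most $J\log(L/J)$. Since $J=O_p(1/n)$, we get $\hat H^w_m=S^{-1}\sum_jW_j\zeta_j+o_p(1)$.

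*Case I ($\kappa=\infty$).* Here $\bar K=o(n\bar m)$, and (A.6) applies.

*Case II ($0<\kappa<\infty$).* Now $\ell/n\to\infty$, $2mn/\ell\overset p\to\kappa$, and $M_j\theta\overset p\to1$ uniformly in $j$. For fixed $t$, the interval of length $t/n$ on either side of $x_1$ contains $(1+o_p(1))\ell g(x_1)t/n$ prior atoms and $O_p(1)$ data atoms. The window at $x_1$ therefore extends a distance $(\kappa+o_p(1))/(2ng(x_1))$ on each side. The prior atoms in it have $W$-mass $o_p(1)$.

Almost surely $x_1$ is a Lebesgue point of $p$. The points $n(x_j-x_1)$, $j\ge2$, marked by $W_j$, converge to a Poisson process of rate $p(x_1)$ with independent standard exponential marks. Hence
$$W_1\zeta_1\ \overset d\to\ e_0\log\frac{\kappa/g(x_1)}{e_0+\dots+e_\Pi},$$
where the $e_k$ are i.i.d. standard exponential and, given $x_1$, $\Pi$ is Poisson with mean $t=\kappa p(x_1)/g(x_1)$. The neighbourhoods of $x_1$ and $x_2$ are eventually disjoint, so the limits for $j=1,2$ are independent. By Lemma 7, the averaging principle applies.

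Given $x_1$, the limit has mean $\log(\kappa/g(x_1))-E\psi(\Pi+2)$. Moreover $E\psi(\Pi+2)=\log t+b(t)$. Indeed, both sides have derivative
$$E\frac1{\Pi+2}=\frac1t-\frac{1-e^{-t}}{t^2},$$
and their difference vanishes as $t\to\infty$. The conditional mean is thus $-\log p(x_1)-b(t)$, as required.

*Case III ($\kappa=0$).* By (A.3), for $i\ge2$,
$$\log^+\frac{|I_i|}{P_N(I_i)}\le C(1+Z_i^2)+\log^+[\nu/P_N]^*(Z_i).$$
Use (A.1) with $\mu=P_N$, and the bound $E\int z^2dP_N\le C$. They show that the positive terms of $\hat H^w_m$ sum to $O_p(1)$.

Counting prior atoms as in Case II gives $n|I|\overset p\to0$ for the window at $x_1$. Since $W(I)\ge W_1$, which is asymptotically exponential, $\zeta_1\overset p\to-\infty$. Thus $n^{-1}\sum_jW_j\min(\zeta_j^-,h)\overset p\to h$ for every $h>0$, and $\hat H^w_m\overset p\to-\infty$.

The last assertion of the theorem follows by taking subsequences, because $b>0$ on $[0,\infty)$. ∎

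### A.6 Proof of Theorem 5

Put $\lambda_n=2m\theta$, so that $\lambda_n\to\lambda$. If $\lambda<1$, then $M_1>2m$ w.h.p., and some spacing is zero.

Assume $\lambda>2$, so that $\log N=O(\log n)$. The variables $Sc_i$ are gamma with shapes in $[\lambda_n/2,\lambda_n]$, and all but $2m$ have shape $\lambda_n$. Their logarithms are $2m$-dependent with bounded variances. Since $m/N\to0$,
$$\hat H^t_m=\frac1N\sum_i\chi_i+\log\lambda_n-\psi(\lambda_n)+o_p(1),\qquad\chi_i=\log\frac{n(Y_{(i+m)}-Y_{(i-m)})}{\lambda_n}. \tag{A.10}$$

By Chernoff's bound, $\max_jM_j\le(1-c)m$ w.h.p. Add this condition to $\Omega_n$. Each closed window $[Y_{(i-m)},Y_{(i+m)}]$ then contains at least $cm$ draws different from its centre.

Break ties at random and attach each $\chi_i$ to the draw of rank $i$. These $N$ variables are exchangeable. Let $\chi$ and $I$ be the variable and closed window attached to $Y_1$. With probability $O(1/n)$, $Y_1$ is a prior atom, and then $|\chi|\le C\log n$ on $\Omega_n$. We may therefore condition on $Y_1=x_1$. Lemma 6 still applies to $W^\circ=\theta\sum\delta_{Y_k}$, because fixing one draw changes any mass by at most $\theta$.

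The variable $\chi$ is tame. For its negative part, the counting argument for (A.5) gives $\Pr\{\Omega_n,\ e^\chi<t\mid x_1\}\le Ct(1+p^*(x_1))$. For its positive part, the interior of $I$ has $W^\circ$-mass at most $\lambda_n$, so $nP(I)\le2\lambda_n+2T$. Now use (A.2), and (A.4) for the $N$ draws.

*Case I ($\lambda=\infty$).* W.h.p. the rank of $Y_1$ lies in $(m,N-m]$, and then $W^\circ(I)\ge\lambda_n$. Lemma 6 gives $nP(I)/\lambda_n\overset p\to1$. In particular $P(I)\overset p\to0$, and hence $|I|\overset p\to0$. Thus $\chi+\log p(x_1)\overset p\to0$. The averaging principle and (A.10) give consistency.

*Case II ($2<\lambda<\infty$).* Here $M_j\theta\overset p\to1$ uniformly in $j$. The prior draws within $O(1/n)$ of $x_1$ have $W^\circ$-mass $o_p(1)$.

Measure ranks in units of $1/\theta$, starting from the first copy of $x_1$. In the limit, the copies of $x_1$ fill $(0,1)$, those of the neighbouring observations fill the successive unit intervals, and $Y_1$ has an independent uniform position $u\in(0,1)$. So $I$ spans $k$ consecutive gaps of the data, where $k$ is the number of integers in $(u-\lambda/2,u+\lambda/2)$. This number takes only the values $\lfloor\lambda\rfloor$ and $\lceil\lambda\rceil$, and has mean $\lambda$. Therefore $E\psi(k)=\tilde\psi(\lambda)$.

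By the Poisson limit in Section A.5, $np(x_1)|I|$ converges to a variable that is gamma$(k,1)$ given $k$. The draws $Y_1,Y_2$ are distinct observations w.h.p., and their limits are independent. The averaging principle gives
$$N^{-1}\sum_i\chi_i\overset p\to H(P)+\tilde\psi(\lambda)-\log\lambda .$$
Substituting in (A.10) completes the proof. ∎
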